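# Getting Near Stationary Points of Non-Smooth Non-Convex Functions with Heavy Tails: A Characterization for Every Pair of Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) showed that heavy-tailed stochastic gradients suffice to find, with high probability, a point around which some gradients of a Lipschitz function average to nearly zero. None of these gradients need be small. The stronger goal of getting near a point that is itself approximately stationary takes exponentially many queries in the Euclidean setting. We determine in which geometries this obstruction occurs. Let the objective be $G$-Lipschitz for a norm with unit ball $\mathcal K$, and let $\epsilon$-stationarity be tested along a symmetric convex set of directions $\mathcal B\subset\mathcal K$. We prove that the query complexity is governed by the volume ratio
$$\mathsf M(t)=\sup_A\frac{\operatorname{vol}(A+\mathcal B)}{\operatorname{vol}(A+t\mathcal K)},\qquad t=\Theta(\epsilon/G).$$
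Up to polynomial factors, $\mathsf M^{8}$ heavy-tailed stochastic gradients suffice, and $\mathsf M^{\Omega(1/\log(G/\epsilon))}$ queries are necessary even without noise. In particular, if gradients are bounded in $\ell_a$ and measured in $\ell_b$ with $a<b$, the complexity is $\exp(\tilde\Theta((G/\epsilon)^\nu))$ up to polynomial factors, where $1/\nu=1/a-1/b$. At fixed accuracy, it is therefore polynomial in the dimension as soon as $a<b$.

## 1. Introduction

A first-order method for a non-convex objective $F$ is normally asked to find a point with a small gradient. When $F$ is only Lipschitz, no finite number of queries guarantees this (Zhang et al., 2020). The standard substitute is a Goldstein $(\delta,\epsilon)$-stationary point, at which some convex combination of the gradients within distance $\delta$ has norm at most $\epsilon$.

This notion is now well understood. Cutkosky et al. (2023) obtained the optimal rate under bounded variance. Liu et al. (2024), whose paper is our starting point, allowed noise with only a finite $\mathfrak p$-th moment, $\mathfrak p\in(1,2]$. Their method generates candidates, validates them by a clipped average of gradients, and succeeds with high probability after $\tilde{\mathcal O}(\epsilon^{-\frac{2\mathfrak p-1}{\mathfrak p-1}}\delta^{-1})$ queries.

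Such a validation certifies only that gradients cancel. A point can pass it although every nearby gradient is large. One would prefer *near-stationarity*: the output lies within distance $\delta$ of a single approximately stationary point. Kornowski & Shamir (2022) proved that this takes $\exp(\Omega(d))$ queries in dimension $d$, and the positive results known to us assume structure such as weak convexity.

The problem involves two norms, however. One bounds the gradients and the other measures stationarity, and the impossibility theorem takes both to be Euclidean. We ask for which pairs of norms near-stationarity is tractable, and we answer the question for every pair. Our contributions are as follows.

- We give an algorithm that finds near-stationary points with high probability from heavy-tailed gradients. Its cost is the rate of Liu et al. (2024) multiplied by $\mathsf M^8\operatorname{poly}(d)$, where $\mathsf M$ is the volume ratio above.
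- We prove a converse for every pair of norms and every randomized local algorithm. Near-stationarity at every fixed accuracy has polynomial complexity in $d$ if and only if $\mathsf M(t)$ is polynomial in $d$ for every fixed $t$.
- We show that $\mathsf M$ is bounded independently of $d$ for every pair $(\ell_a,\ell_b)$ with $a<b$. At fixed accuracy, polynomially many queries therefore bring us near a point where all partial derivatives of a Euclidean Lipschitz function are small. They also give Euclidean near-stationarity when gradients are bounded in $\ell_a$ for some $a<2$.

## 2. Related Work

We review the two notions of stationarity, and then the sources of our techniques.

### 2.1. Goldstein Stationarity

Zhang et al. (2020) gave the first dimension-free guarantees for the notion of Goldstein (1977). After the results of Cutkosky et al. (2023) and Liu et al. (2024), Liu (2025) proved heavy-tailed bounds in expectation without clipping, with a matching lower bound in the noisy, high-accuracy regime. Kornowski (2026) showed that zero-respecting algorithms need $\Omega(\epsilon^{-3}\delta^{-1})$ queries even with exact gradients. All of these results concern averages of gradients.

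### 2.2. Near-Stationarity

The closest earlier work is Theorem 1 of Kornowski & Shamir (2022). For absolute constants $c,C$ and any local algorithm, it provides a $C$-Lipschitz function with initial gap at most $C$ such that, with probability $1-CNe^{-cd}$, the first $N$ iterates stay at distance at least $c$ from every point with a Clarke subgradient of norm at most $c$. All norms there are Euclidean.

Positive results are known for weakly convex functions (Davis & Drusvyatskiy, 2019) and certain structured objectives (Tian et al., 2022). Greenstein & Hallak (2026) obtain directional stationarity asymptotically. We know of no earlier polynomial bound for general Lipschitz functions in the geometries treated here.

### 2.3. Random Walks and Sumsets

Zhang et al. (2017) bound hitting times of Langevin dynamics by a restricted conductance, which is stable under bounded perturbations of the potential. We use this scheme for a Metropolis walk. Their estimates for reaching stationary points require a smooth objective, or a uniformly close smooth surrogate, and then concern that smooth function.

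Our conductance estimate instead adapts the minimal-subset proof by Petridis (2012) of Plünnecke's sumset inequality. Our lower bound uses the random covering method of Rogers (1957). It also uses the ideas of hiding a descent route in a set of small volume (Kornowski & Shamir, 2022) and of revealing one level of a chain per query (Carmon et al., 2020).

## 3. Main Results

We first give the definitions and the motivation, then the algorithms, and finally the lower bound and its consequences.

### 3.1. Preliminaries

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with closed unit ball $\mathcal K$. Distances refer to this norm. By Auerbach's lemma, we may choose coordinates in which $\|\mathbf x\|_\infty\le\|\mathbf x\|\le\|\mathbf x\|_1$.

A *test set* is a non-empty, symmetric, compact, convex set $\mathcal B\subset\mathcal K$. It measures gradients by $|\mathbf g|_{\mathcal B}=\max_{\mathbf u\in\mathcal B}\langle\mathbf g,\mathbf u\rangle$. After scaling, every norm has this form. We write $\kappa=G/\epsilon$ and assume $\kappa\ge1$.

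**Assumption 3.1.** The function $F:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz for $\|\cdot\|$, and $F(\mathbf x_0)-\inf F\le\Delta$.

**Assumption 3.2.** Each oracle call uses fresh randomness. Wherever $F$ is differentiable, $\mathbf g=\mathrm{GRAD}(\mathbf x)$ satisfies $\mathbb E[\mathbf g]=\nabla F(\mathbf x)$ and, for a fixed $\mathfrak p\in(1,2]$,
$$\mathbb E|\langle\mathbf g-\nabla F(\mathbf x),\mathbf v\rangle|^{\mathfrak p}\le\sigma^{\mathfrak p}\qquad\forall\,\mathbf v\in\mathcal K .$$

In the Euclidean case, these follow from the assumptions of Liu et al. (2024).

**Definition 3.3.** The *slope* of $F$ at $\mathbf y$ along $\mathcal B$ is
$$\operatorname{sl}_{\mathcal B}F(\mathbf y)=\sup_{\mathbf u\in\mathcal B}\ \limsup_{s\downarrow0}\frac{F(\mathbf y)-F(\mathbf y+s\mathbf u)}{s}.$$
A point $\mathbf x$ is *$(\delta,\epsilon)$-near-stationary for $\mathcal B$* if $\operatorname{sl}_{\mathcal B}F(\mathbf y)\le\epsilon$ for some $\mathbf y$ with $\|\mathbf y-\mathbf x\|\le\delta$.

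**Remark 1.** Where $F$ is differentiable, the slope equals $|\nabla F(\mathbf y)|_{\mathcal B}$. In general it measures directional stationarity, which is stronger than Clarke stationarity. Indeed, if the slope is at most $\epsilon$, the Clarke directional derivative is at least $-\epsilon$ on $\mathcal B$. The minimax theorem then gives a Clarke subgradient $\mathbf g$ at $\mathbf y$ with $|\mathbf g|_{\mathcal B}\le\epsilon$.

**Definition 3.4.** For $t\in(0,1]$, the *inflation* of $\mathcal B$ at scale $t$ is
$$\mathsf M_{\mathcal B}(t)=\sup\left\{\frac{\operatorname{vol}(A+\mathcal B)}{\operatorname{vol}(A+t\mathcal K)}:\ A\subset\mathbb R^d\text{ compact and non-empty}\right\}.$$

**Remark 2.** The inflation is non-increasing in $t$. It is at least $1$, as large balls $A$ show. It is at most the number of translates of $t\mathcal K$ needed to cover $\mathcal B$, hence at most $(3/t)^d$. By scaling,
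$$\operatorname{vol}(A+r\mathcal B)\le\mathsf M_{\mathcal B}(t)\operatorname{vol}(A+rt\mathcal K)\qquad\forall\, r>0.\tag{1}$$
This holds for every bounded $A$, with outer volume on the left. Closing $A$ adds to $A+rt\mathcal K$ only points at distance exactly $rt$ from $A$, and these form a null set.

### 3.2. Motivation

A validation of near-stationarity cannot exhibit the stationary point, since that point may be impossible to locate. We validate indirectly: we try to decrease $F$, and we accept the candidate if the attempt fails.

If $\mathbf x$ is not near-stationary, then a descent route with velocity in $\mathcal B$ starts from every nearby point. A route of length $r$ gains $\epsilon r$, and most of this gain survives a perturbation in $cr(\epsilon/G)\mathcal K$. By (1), the thickened routes cannot all funnel into a region much smaller than the one they came from. This suggests that a random walk will find them. Conversely, a set $A$ with a large volume ratio is exactly such a funnel, and we use it to hide descent.

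The main difficulty is that (1) concerns thick neighborhoods, whereas the speed of a walk depends on surface area. In high dimension, a surface of tiny area can have a huge neighborhood. Lemma 4.1 overcomes this in every norm, with no dimension-dependent constant.

### 3.3. Algorithms

The algorithm takes a budget $M\in[1,(99\kappa)^d]$ and does not need to know $\mathcal B$. Call a test set *admissible* if $\mathsf M_{\mathcal B}(1/(33\kappa))\le M$. By Remark 2, every test set is admissible for the largest budget. With absolute constants $C_0,C_1$ fixed in Section 4.1, set
$$\alpha=\frac{\epsilon\delta}{16},\quad L=C_0d\log(2d\kappa),\quad\theta=\frac\alpha L,\quad\lambda=\frac{\theta}{2G},\quad T=\lceil C_1d^4L^3M^8\rceil .$$
Given a candidate $\mathbf x$, we explore the displacements in the grid
$$\Lambda=\{\mathbf z\in(\lambda/d)\mathbb Z^d:\|\mathbf z\|\le\delta\},\qquad|\Lambda|\le(65\kappa Ld)^d.$$

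We estimate $f(\mathbf z)=F(\mathbf x+\mathbf z)-F(\mathbf x)$ by querying a random point of a segment (Zhang et al., 2020; Cutkosky et al., 2023) and clipping, as in Liu et al. (2024). Let $X_1,\dots,X_R$ be independent copies of $\langle\mathrm{GRAD}(\mathbf x+s\mathbf z+\mathbf w),\mathbf z\rangle$, where $s$ is uniform on $[0,1]$ and $\mathbf w$ is uniform on $[-\frac{\lambda}{2d},\frac{\lambda}{2d}]^d$. Define $\hat f(\mathbf 0)=0$ and, for $\mathbf z\ne\mathbf 0$,
$$\hat f(\mathbf z)=\frac1R\sum_{i=1}^R\max\{-\tau,\min\{X_i,\tau\}\}.\tag{2}$$
For failure probability $q$, the parameters are
$$\ell=\log\frac{4|\Lambda|}{q},\qquad R=\Big\lceil\ell\Big(\frac{8\delta(G+\sigma)}{\theta}\Big)^{\frac{\mathfrak p}{\mathfrak p-1}}\Big\rceil,\qquad\tau=\delta(G+\sigma)\Big(\frac R\ell\Big)^{1/\mathfrak p}.$$
Each estimate is computed when first needed and then stored. The walk uses the weights
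$$\hat\pi(\mathbf z)=\exp\Big(-\frac{\hat f(\mathbf z)+\frac\epsilon2\|\mathbf z\|}{\theta}\Big)\ \text{ on }\Lambda,\qquad\hat\pi=0\ \text{ elsewhere}.$$

**Algorithm 1** Validation by a Random Walk

```
Input: candidate x, budget M, failure probability q
repeat ⌈log₂(2/q)⌉ times
    z ← 0
    repeat T times
        with probability 1/2:
            draw z' uniformly from the 2d grid neighbors of z
            set z ← z' with probability min{1, π̂(z')/π̂(z)}
        if f̂(z) ≤ −α then return x + z
return ACCEPT
```

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-q$. If Algorithm 1 returns a point $\mathbf x'$, then $F(\mathbf x')\le F(\mathbf x)-\epsilon\delta/32$. If it accepts, then $\mathbf x$ is $(\delta,\epsilon)$-near-stationary for every admissible test set.*

Every rejection supplies a better candidate, so repeated validation is an optimization method.

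**Algorithm 2** Near-Stationarity from Heavy-Tailed Gradients

```
Input: initial point x₀, budget M, failure probability q
for i = 1, 2, ... do
    call Algorithm 1 with x_{i−1}, M and q/(2i²)
    if it accepts then return x_{i−1}
    else let x_i be the point it returns
```

**Corollary 3.6.** *Under Assumptions 3.1 and 3.2, with probability at least $1-q$, Algorithm 2 returns a point that is $(\delta,\epsilon)$-near-stationary for every admissible test set, after*
$$\tilde{\mathcal O}\left(M^8\,d^{\,8+\frac{\mathfrak p}{\mathfrak p-1}}\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(\frac{G+\sigma}{\epsilon}\Big)^{\frac{\mathfrak p}{\mathfrak p-1}}\right)$$
*queries. For fixed $\mathfrak p$, the hidden factor is polylogarithmic in $d$, $\kappa$, $\Delta/(\delta\epsilon)$ and $1/q$.*

**Remark 3.** The last two factors form the rate of Liu et al. (2024). The exponent of $M$ does not depend on the tail index. Apart from evaluating the norm, the running time is polynomial in the query bound.

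### 3.4. Lower Bound and Consequences

An oracle is *local* if it gives the same answer at $\mathbf x$ for any two functions that agree near $\mathbf x$. Exact values, gradients and subdifferentials are all local.

**Theorem 3.7.** *Let $\mathcal K$ and $\mathcal B$ be arbitrary, $\kappa\ge6000$ and $\Delta\ge G\delta$. For every randomized algorithm making at most $N$ queries to a local oracle, there is an $F$ satisfying Assumption 3.1 on which the output is $(\delta,\epsilon)$-near-stationary for $\mathcal B$ with probability at most $(N+1)^2\varrho$, where*
$$\varrho=24\,d\log\kappa\cdot\mathsf M_{\mathcal B}(6000/\kappa)^{-1/(100\log\kappa)}.$$

Let $Q$ be the least number of queries with which some algorithm finds a $(\delta,\epsilon)$-near-stationary point for $\mathcal B$, with probability at least $2/3$, on all instances satisfying Assumptions 3.1 and 3.2. Corollary 3.6 and Theorem 3.7 immediately give our main conclusion.

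**Corollary 3.8.** *For every pair $\mathcal B\subset\mathcal K$, fixed $\mathfrak p$, $\kappa\ge6000$ and $\Delta\ge G\delta$,*
$$\frac{\mathsf M_{\mathcal B}(6000/\kappa)^{1/(200\log\kappa)}}{6\sqrt{d\log\kappa}}-1\ \le\ Q\ \le\ \mathsf M_{\mathcal B}\Big(\frac1{33\kappa}\Big)^{8}\operatorname{poly}\Big(d,\frac{G+\sigma}{\epsilon},\frac{\Delta}{\delta\epsilon}\Big).$$
*Hence, for a sequence of pairs indexed by $d$, the following are equivalent:*

1. *$Q$ is polynomially bounded in $d$ for every fixed choice of the other parameters.*
2. *$\mathsf M_{\mathcal B}(t)$ is polynomially bounded in $d$ for every fixed $t$.*

We next estimate the inflation in three geometries. A prime denotes the conjugate exponent.

**Theorem 3.9.** *Let $0<t\le1/2$.*

*(a) Let $1\le a<b\le\infty$ and $1/\nu=1/a-1/b$. Let $\mathcal K$ and $\mathcal B$ be the unit balls of $\ell_{a'}$ and $\ell_{b'}$. Then $\log\mathsf M_{\mathcal B}(t)=\mathcal O_{a,b}(t^{-\nu}\log(1/t))$ in every dimension. Moreover, $\mathsf M_{\mathcal B}(t)\ge2^m$ if $d\ge m=\lfloor(2t)^{-\nu}\rfloor$.*

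*(b) Let $\mathcal K$ be the Euclidean ball and $\mathcal B=\operatorname{conv}\{\pm\mathbf v_i\}$, where the $\mathbf v_i$ are unit vectors with $|\langle\mathbf v_i,\mathbf v_j\rangle|\le t^6/800$ for $i\neq j$. Then $\log\mathsf M_{\mathcal B}(t)=\mathcal O(t^{-2}\log(1/t))$.*

*(c) Let $\mathcal K$ and $\mathcal B$ be the Frobenius and nuclear unit balls of $n\times n$ matrices, with $n\ge(2t)^{-2}$. Then $\log\mathsf M_{\mathcal B}(t)$ lies between $\Omega(nt^{-2})$ and $\mathcal O(nt^{-2}\log(1/t))$.*

**Corollary 3.10.** *Fix $a<b$, and let gradients be bounded in $\ell_a$ and measured in $\ell_b$, as in Theorem 3.9(a). Then*
$$Q\le\exp\big(\mathcal O(\kappa^\nu\log(2\kappa))\big)\operatorname{poly}\Big(d,\frac{G+\sigma}{\epsilon},\frac{\Delta}{\delta\epsilon}\Big),$$
*where the degree of the polynomial depends only on $\mathfrak p$. If $\kappa$ is large, $d\ge\kappa^\nu$ and $\Delta\ge G\delta$, then $Q\ge\exp(\Omega(\kappa^\nu/\log\kappa))$.*

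**Remark 4.** The pair $(a,b)=(1,2)$ gives Euclidean near-stationarity with $\nu=2$. Replacing $\delta$ by $\delta/\sqrt d$ makes the distance Euclidean too.

The pair $(2,\infty)$ needs only the assumptions of Liu et al. (2024). All rotations of an admissible set are then admissible. For differentiable $F$, a single output thus has the following property: for every orthonormal basis, some point within distance $\delta$ has all its partial derivatives in $[-\epsilon,\epsilon]$.

**Remark 5.** Covering numbers cannot replace the inflation. For fixed $t$, part (b) allows $e^{\Omega(d)}$ well-separated test directions, and the problem remains polynomial in $d$. By contrast, part (c) shows that measuring matrix gradients in spectral norm costs $\exp(\Theta(\sqrt d))$ queries at any small fixed accuracy.

**Remark 6.** The functions in Theorem 3.7 are non-differentiable, and that theorem concerns the slope of Definition 3.3. We do not claim it for the weaker Clarke notion in every geometry. All our upper bounds do hold for that notion, by Remark 1. For $a\le2\le b$, Corollary 3.10 is also tight for it: the theorem of Kornowski & Shamir (2022) in dimension $\Theta(\kappa^\nu)$ gives a lower bound of $\exp(\Omega(\kappa^\nu))$ once $\Delta/(G\delta)$ exceeds an absolute constant.

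## 4. Theoretical Analysis

We prove Theorems 3.5 and 3.7 here. The remaining proofs are in the appendices.

### 4.1. Proof of Theorem 3.5

We begin with two lemmas. In both, $W:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, $\pi=e^{-W}$, $\pi(A)=\int_A\pi$, and $S$ is a compact set of positive volume. The first lemma says that a set with a small boundary is far from its complement once a small set is removed.

**Lemma 4.1.** *Let $0<h\le\rho$ and $0<\xi\le h/(4\rho)$, and suppose that $\pi(S+h\mathcal K)<(1+\xi)\pi(S)$. Then there is a Borel set $E$ with*
$$\pi(E)\le36\,e^{6\rho}\sqrt{\xi\rho/h}\ \pi(S)$$
*such that $\|\mathbf y-\mathbf y'\|>3\rho$ whenever $\mathbf y\in S\setminus E$ and $\mathbf y'\notin S\cup E$.*

*Proof.* Put $n=\lceil3\rho/h\rceil\le4\rho/h$, $\zeta=\sqrt{n\xi}\le1$ and $\beta=\zeta/n=\xi/\zeta$. Define
$$\mathsf Dg(\mathbf y)=\max_{\|\mathbf v\|\le h}e^{-\|\mathbf v\|}g(\mathbf y-\mathbf v).$$
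Then $\mathsf Dg\ge g$, and $\mathsf D^k$ is given by the same formula with radius $kh$.

Let $g_0=\pi e^{-\Gamma\operatorname{dist}(\cdot,S)}$ with $\Gamma\ge2$. Since $W$ is $1$-Lipschitz,
$$\pi\mathbf 1_S\le g_0\le\mathsf Dg_0\le\pi e^{-\Gamma\operatorname{dist}(\cdot,S+h\mathcal K)}.$$
By dominated convergence, we can fix $\Gamma$ so large that $\int\mathsf Dg_0\le(1+\xi)\pi(S)$.

Let $\mathcal F$ consist of the zero function and all positive integrable functions whose logarithm is $(\Gamma+1)$-Lipschitz. This class contains $g_0$. It is closed under translations, positive multiples, pairwise maxima and minima, and $\mathsf D$. On $\mathcal F$, define
$$\Psi(g)=\int\mathsf Dg-(1+\beta)\int g .$$
This functional is translation invariant and positively homogeneous. Since $\mathsf D(g\vee g')=\mathsf Dg\vee\mathsf Dg'$ and $\mathsf D(g\wedge g')\le\mathsf Dg\wedge\mathsf Dg'$, it satisfies
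$$\Psi(g\vee g')+\Psi(g\wedge g')\le\Psi(g)+\Psi(g').\tag{3}$$
By the Arzelà–Ascoli theorem and dominated convergence, $\Psi$ has a minimizer $g_*$ on $\{g\in\mathcal F:g\le g_0\}$. We derive two properties of $g_*$.

First, $-\beta\int g_*\le\Psi(g_*)\le\Psi(g_0)\le\xi\pi(S)-\beta\int g_0$. Therefore
$$\int(g_0-g_*)\le\zeta\,\pi(S).\tag{4}$$

Second, let $\tilde g$ be a positive multiple of a translate of $g_*$, and let $g\in\mathcal F$. Undoing the scaling and translation turns $\tilde g\wedge g$ into a member of $\mathcal F$ below $g_*$. Minimality gives $\Psi(\tilde g\wedge g)\ge\Psi(\tilde g)$, and (3) then gives $\Psi(\tilde g\vee g)\le\Psi(g)$. Starting from $g=0$, we find that every finite maximum of such functions $\tilde g$ has $\Psi\le0$.

Each $\mathsf D^kg_*$ is an increasing limit of these maxima. Monotone convergence yields $\int\mathsf D^{k+1}g_*\le(1+\beta)\int\mathsf D^kg_*$ for all $k\ge0$. Hence
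$$\int(\mathsf D^ng_*-g_*)\le(e^\zeta-1)(1+\xi)\pi(S)\le4\zeta\,\pi(S).\tag{5}$$

Now set
$$u=(\mathsf D^ng_*-g_*)+|g_*-\pi\mathbf 1_S|,\qquad E=\{u>\tfrac13e^{-6\rho}\pi\}.$$
By (4), (5) and $\int(g_0-\pi\mathbf 1_S)\le\xi\pi(S)\le\zeta\pi(S)$, we have $\int u\le6\zeta\pi(S)$. Markov's inequality gives $\pi(E)\le18e^{6\rho}\zeta\pi(S)$, which implies the stated bound.

If $\mathbf y\in S\setminus E$, then $g_*(\mathbf y)\ge\frac23\pi(\mathbf y)$. Suppose that $\mathbf y'\notin S$ and $\|\mathbf y-\mathbf y'\|\le3\rho$. Then
$$u(\mathbf y')=\mathsf D^ng_*(\mathbf y')\ge e^{-3\rho}g_*(\mathbf y)\ge\tfrac23e^{-6\rho}\pi(\mathbf y'),$$
so $\mathbf y'\in E$. ∎

The second lemma turns descent routes into an isoperimetric inequality.

**Lemma 4.2.** *Let $M\ge\mathsf M_{\mathcal B}(1/J)$ for an integer $J\geq 1$, let $\rho=\frac17\log(40M)$, and let $0<h\le\frac12$. Suppose that every $\mathbf y_0\in S$ starts a sequence $\mathbf y_0,\dots,\mathbf y_J$ with*
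$$\mathbf y_j-\mathbf y_{j-1}\in\rho\mathcal B,\qquad W(\mathbf y_j)\le W(\mathbf y_0),\qquad W(\mathbf y_J)\le W(\mathbf y_0)-8\rho .$$
*Then $\pi(S+h\mathcal K)\ge(1+\xi)\pi(S)$ for $\xi=10^{-8}h/(\rho M^4)$.*

*Proof.* Suppose not. Since $\rho>1/2$, Lemma 4.1 applies. Using $e^{7\rho}=40M$, its set $E$ satisfies
$$Me^\rho\pi(E)\le36\cdot40\cdot10^{-4}\,\pi(S)<\tfrac14\pi(S).\tag{6}$$

Take $\mathbf y_0\in S\setminus E$. We claim that one of the following holds:

- (i) some ball $\mathbf y_j+\rho\mathcal K$ lies in $E$;
- (ii) the last ball $\mathbf y_J+\rho\mathcal K$ lies in $S\cup E$.

If (i) fails, choose $\mathbf y_j'\in(\mathbf y_j+\rho\mathcal K)\setminus E$ for each $j$, with $\mathbf y_0'=\mathbf y_0$. Consecutive choices are within distance $3\rho$, so they all lie in $S$. Every point of the last ball is within distance $2\rho$ of $\mathbf y_J'$, which gives (ii).

Fix $s>0$ and consider the points $\mathbf y_0\in S\setminus E$ with $\pi(\mathbf y_0)>s$. We have $\pi>e^{-\rho}s$ on the ball in case (i), and $\pi>e^{7\rho}s$ on the ball in case (ii). In either case, $\mathbf y_0$ differs from the center of the ball by an element of $J\rho\mathcal B$. Applying (1) to each of the two sets of centers gives
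$$\operatorname{vol}\big((S\setminus E)\cap\{\pi>s\}\big)\le M\operatorname{vol}\big(E\cap\{\pi>e^{-\rho}s\}\big)+M\operatorname{vol}\big((S\cup E)\cap\{\pi>e^{7\rho}s\}\big).$$
Integrating over $s$, we obtain
$$\pi(S)-\pi(E)\le Me^\rho\pi(E)+\tfrac1{40}\big(\pi(S)+\pi(E)\big).$$
By (6), the left side exceeds $\frac34\pi(S)$ and the right side is below $\frac13\pi(S)$, a contradiction. ∎

We now prove the theorem. We may imagine all estimates drawn in advance. By Lemma A.1, with probability at least $1-q/2$,
$$|\hat f(\mathbf z)-f(\mathbf z)|\le\theta\qquad\forall\,\mathbf z\in\Lambda.\tag{7}$$
Condition on estimates that satisfy (7). Let $\rho=\frac17\log(40M)$. For large $C_0$ we have $L\ge\max\{2,3\rho\}$. Any returned point decreases $F$ by at least $\alpha-\theta\ge\epsilon\delta/32$.

Suppose that $\mathbf x$ is not near-stationary for some admissible $\mathcal B$, and fix one such set. The runs of the walk are conditionally independent, so it suffices to show that each returns a point with probability at least $1/2$. Define
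$$\Omega=\{\mathbf z\in\Lambda:\hat f(\mathbf z)>-\alpha,\ \hat\pi(\mathbf z)\ge e^{-L}\}.$$
Then $\mathbf 0\in\Omega$ and $\hat\pi(\mathbf 0)=1$. On $\Omega$ we have $\|\mathbf z\|\le4\alpha/\epsilon=\delta/4$ and $\hat\pi\le e^L$. A run can fail only by staying in $\Omega$ for $T$ steps or by visiting a point with $\hat\pi<e^{-L}$.

**Descent routes.** We claim that if $\|\mathbf z\|+r\le\delta$, then
$$\min_{\mathbf v\in r\mathcal B}f(\mathbf z+\mathbf v)\le f(\mathbf z)-\epsilon r.\tag{8}$$
By continuity, there is a largest $r'\in[0,r]$ for which (8) holds with $r'$ in place of $r$. At a corresponding minimizer the slope exceeds $\epsilon$. So there are arbitrarily small $s>0$ for which a further step in $s\mathcal B$ gains $\epsilon s$. Since $r'\mathcal B+s\mathcal B=(r'+s)\mathcal B$, maximality forces $r'=r$.

Rescale by setting
$$W(\mathbf y)=\frac{f(\lambda\mathbf y)+\frac\epsilon2\|\lambda\mathbf y\|}{\theta}.$$
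This function is $1$-Lipschitz. By (8) with $r=\lambda\rho$, some step in $\rho\mathcal B$ decreases $W$ by at least $\epsilon\lambda\rho/(2\theta)=\rho/(4\kappa)$. Take $J=\lceil32\kappa\rceil\le33\kappa$ such steps. Their total length in the original scale is at most $J\lambda\rho\le33\rho\delta/(32L)\le\delta/2$. Thus the sequences required by Lemma 4.2 exist whenever $\|\lambda\mathbf y_0\|\le\delta/2$.

**Conductance.** The transition matrix $P$ of the walk is reversible for $\hat\pi$. An edge $e=\{\mathbf z,\mathbf z'\}$ has weight
$$c_e=\hat\pi(\mathbf z)P(\mathbf z,\mathbf z')=\frac{\min\{\hat\pi(\mathbf z),\hat\pi(\mathbf z')\}}{4d}.$$
For a non-empty $S_0\subset\Omega$, let $S$ be the union of the closed cubes of side $1/d$ centered at the points $\mathbf z/\lambda$, $\mathbf z\in S_0$. Each cube has radius at most $1/2$, so $\|\lambda\mathbf y\|\le\delta/2$ on $S$. By (7), $\pi(S)\ge e^{-2}d^{-d}\hat\pi(S_0)$.

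Take $h=1/(2d^2)$. Every point of $(S+h\mathcal K)\setminus S$ is within $\ell_\infty$-distance $h$ of a facet that corresponds to an edge leaving $S_0$. This neighborhood of a facet has volume
$$2h(1/d+2h)^{d-1}\le e\,d^{-d-1}.$$
It lies within distance $1$ of both cube centers, so $\pi\le e^2\min\{\hat\pi(\mathbf z),\hat\pi(\mathbf z')\}$ on it. Lemma 4.2 therefore gives
$$\sum_{e\text{ leaving }S_0}c_e\ge\Phi\,\hat\pi(S_0),\qquad\Phi=\frac{\xi}{4e^5}\ge\frac{c}{d^2LM^4},\tag{9}$$
where $c>0$ is an absolute constant independent of $C_0$ and $C_1$.

**Exit time.** We use the standard Cheeger argument. Let $\varphi$ vanish outside $\Omega$. Applying (9) to the level sets of $\varphi^2$, and then the Cauchy–Schwarz inequality, gives
$$\Phi\sum\hat\pi\varphi^2\le\sum_ec_e|\varphi(\mathbf z)^2-\varphi(\mathbf z')^2|\le\Big(\sum_ec_e\big(\varphi(\mathbf z)-\varphi(\mathbf z')\big)^2\Big)^{1/2}\Big(2\sum\hat\pi\varphi^2\Big)^{1/2}.$$
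The first sum on the right equals $\langle\varphi,(I-P)\varphi\rangle_{\hat\pi}$. Since the walk is lazy, the restriction $P_\Omega$ has its spectrum in $[0,1-\Phi^2/2]$. The probability of staying in $\Omega$ is thus
$$(P_\Omega^T\mathbf 1)(\mathbf 0)\le e^{-T\Phi^2/2}\,\hat\pi(\Omega)^{1/2}\le e^{-T\Phi^2/2}\big(|\Lambda|e^L\big)^{1/2}.$$
By reversibility, $P^k(\mathbf 0,\mathbf z)\le\hat\pi(\mathbf z)$ for all $k$. The probability of visiting a point with $\hat\pi<e^{-L}$ is therefore at most $T|\Lambda|e^{-L}$.

Choose $C_1$ so that $T\Phi^2/2\ge L+2$. Since $M\le(99\kappa)^d$, we have $\log(4T|\Lambda|)=\mathcal O((1+\log C_0)\,d\log(2d\kappa))$. We can then choose $C_0$ so that $4T|\Lambda|\le e^L$. Both failure probabilities are now at most $1/4$, which finishes the proof. ∎

### 4.2. Proof of Theorem 3.7

Set $\gamma=26/\kappa$ and $t=6000/\kappa$. We first turn a large inflation into a set that is close to every point but slightly closer to very few. The *density* of a periodic set is the fraction of a period cell that it occupies.

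**Lemma 4.3.** *There is a closed periodic set $\mathcal A$ such that*

- *(i) $\mathcal A+0.99\mathcal B+0.01\gamma\mathcal K=\mathbb R^d$;*
- *(ii) $\mathcal A+0.98\mathcal B+2\gamma\mathcal K$ has density at most $\varrho$.*

*Proof.* By scaling, there is a compact $A_0$ with
$$\operatorname{vol}(A_0+0.99\mathcal B)\ge\tfrac12\mathsf M_{\mathcal B}(t)\operatorname{vol}(A_0+0.99t\mathcal K).$$
Define
$$s_i=(98/99)^i,\qquad b_i=2\gamma\sum_{0\le l<i}s_l\le198\gamma,\qquad v_i=\operatorname{vol}(A_0+b_i\mathcal K+0.99s_i\mathcal B).$$
For $n=\lceil99\log(1/\gamma)\rceil\le100\log\kappa$ we have $s_n\le\gamma$. Since $\mathcal B\subset\mathcal K$ and $199\gamma\le0.99t$, it follows that $v_0/v_n\ge\frac12\mathsf M_{\mathcal B}(t)$. Some $i<n$ therefore satisfies
$$v_i/v_{i+1}\ge M':=\tfrac12\mathsf M_{\mathcal B}(t)^{1/(100\log\kappa)}.$$
For $A=(A_0+b_i\mathcal K)/s_i$, this reads
$$V:=\operatorname{vol}(A+0.99\mathcal B)\ge M'\operatorname{vol}(A+0.98\mathcal B+2\gamma\mathcal K).\tag{10}$$

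Let $\eta=0.01\gamma$ and $\mu=2d\log(4/\eta)\le4d\log\kappa$. Work on a cubic torus of volume $V_0$, large enough that $A+2\mathcal K$ embeds in it. Place $\lceil\mu V_0/V\rceil\le2\mu V_0/V$ independent uniform translates of $A$. The corresponding translates of $A+0.99\mathcal B$ leave uncovered a set $U$ of expected density at most $e^{-\mu}$. Fix an outcome that attains this bound.

Among the points $\mathbf y$ with $\mathbf y+\eta\mathcal K\subset U$, choose a maximal set $Y$ with pairwise distances greater than $\eta$. Let $\mathcal A$ be the periodic extension of the union of $Y$ and the translates of $A$. Every point is within distance $\eta$ of a covered point or of $Y$, which proves (i).

By (10), the translates of $A$ contribute density at most $2\mu/M'$ in (ii). The balls of radius $\eta/2$ around $Y$ are disjoint and lie in $U$. Hence $Y+2\mathcal K$, which contains the remaining contribution, has density at most
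$$(4/\eta)^de^{-\mu}=(\eta/4)^d\le1/M',$$
where we used $M'\le(3/t)^d$. The total is at most $3\mu/M'\le\varrho$. ∎

**One level.** For $c\in\{1,2\}$, define
$$Z_c(\mathbf y)=\min\Big\{s+\frac{\|\mathbf y-\mathbf w-s\mathbf u\|}{c\gamma}:\ \mathbf w\in\mathcal A,\ s\ge0,\ \mathbf u\in\mathcal B\Big\}.$$
The minimum is attained because $\mathcal A$ is closed. Put $\phi=1-Z_1$ and $\psi=1-Z_2$. These functions have four properties.

1. We have $0\le\phi\le\psi\le1$, by Lemma 4.3(i).
2. The functions $\phi$ and $\psi$ are Lipschitz with constants $1/\gamma$ and $1/(2\gamma)$. A step in $s\mathcal B$ changes either by at most $s$, because $\mathcal B$ is convex and symmetric.
3. The set $\{\psi\ge1/50\}$ has density at most $\varrho$, by Lemma 4.3(ii).
4. If $\psi(\mathbf y)<1/2$, some $\mathbf u'\in\mathcal B$ satisfies $\phi(\mathbf y+s'\mathbf u')\ge\phi(\mathbf y)+s'$ for all small $s'>0$.

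To verify the last property, take a minimizer $(\mathbf w,s,\mathbf u)$ for $Z_1(\mathbf y)$. If $s=0$, then $Z_2(\mathbf y)\le Z_1(\mathbf y)/2\le1/2$, contrary to the hypothesis. So $s>0$, and $\mathbf u'=-\mathbf u$ works for $s'\le s$.

**The objective.** Let $n=N+1$ and $r_j=3^{j-n}\cdot2\delta/\gamma$ for $1\le j\le n$. Draw $\boldsymbol\omega_1,\dots,\boldsymbol\omega_n$ independently and uniformly from a period cell, and set
$$\phi_j(\mathbf y)=r_j\,\phi(\mathbf y/r_j+\boldsymbol\omega_j),\qquad\psi_j(\mathbf y)=r_j\,\psi(\mathbf y/r_j+\boldsymbol\omega_j).$$
Define $H_1=\phi_1+r_1$ and
$$H_j=\min\{\,9\phi_j+8\psi_{j-1}-r_{j-1},\ \ \phi_j+r_j\,\}\quad(j\ge2),\qquad F_k=-2\epsilon\max_{j\le k}H_j .$$
The objective is $F=F_n$. Its Lipschitz constant is at most $2\epsilon\cdot13/\gamma=G$. Since $H_1>0$ and $H_j\le2r_j$, its range has length at most $4\epsilon r_n\le G\delta\le\Delta$. Thus Assumption 3.1 holds.

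**Location of stationary points.** We claim that
$$\psi_n(\mathbf y)<r_n/2\quad\Longrightarrow\quad\operatorname{sl}_{\mathcal B}F(\mathbf y)\ge2\epsilon.\tag{11}$$
Let $j$ maximize $H_j(\mathbf y)$. If $\psi_j(\mathbf y)\ge r_j/2$, then $j<n$ and
$$H_{j+1}(\mathbf y)\ge\min\{4r_j-r_j,\ r_{j+1}\}=3r_j>H_j(\mathbf y),$$
which is impossible. Property 4 therefore applies to level $j$. A small step of size $s$ in its direction increases $\phi_j$ by at least $s$ and, if $j\ge2$, decreases $\psi_{j-1}$ by at most $s$. So $H_j$ increases by at least $s$, which proves (11).

**Information revealed by queries.** Call level $j$ *quiet* at $\mathbf y$ if $\psi_j(\mathbf y)<r_j/50$. If levels $j-1$ and $j$ are both quiet at $\mathbf y$, then
$$H_j(\mathbf y)\le\Big(\frac{27+8}{50}-1\Big)r_{j-1}<0<H_1(\mathbf y).$$
Consequently, if all levels $j\ge k$ are quiet at $\mathbf y$, then $F=F_k$ on a neighborhood of $\mathbf y$.

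We may assume that the algorithm makes exactly $N$ queries. Consider a simulated run in which the $k$-th query $\mathbf y_k$ is answered using $F_k$, and let $\mathbf y_n$ be the output. The point $\mathbf y_k$ is independent of $\boldsymbol\omega_k,\dots,\boldsymbol\omega_n$. By property 3 and a union bound, with probability at least $1-n^2\varrho$, all levels $j\ge k$ are quiet at $\mathbf y_k$ for every $k\le n$.

On this event, locality and induction on $k$ show that the simulated run equals the true run on $F$. Moreover, every $\mathbf y$ within distance $\delta$ of the output satisfies
$$\psi_n(\mathbf y)\le\frac{r_n}{50}+\frac{\delta}{2\gamma}=\frac{r_n}{50}+\frac{r_n}{4}<\frac{r_n}2 .$$
By (11), the output is not near-stationary. Averaging over the shifts yields a fixed $F$ on which the success probability is at most $n^2\varrho$. ∎

## 5. Conclusion and Future Work

We have characterized, for every pair of norms, when polynomially many queries suffice to get near an approximately stationary point of a Lipschitz function. The criterion is a single volume ratio, and it is the same for exact local oracles and for heavy-tailed stochastic gradients. It shows that the exponential dependence on dimension disappears when gradients are bounded in $\ell_a$ and measured in $\ell_b$ with $b>a$.

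Three questions remain. The exponents in Corollary 3.8 differ by a factor of order $\log\kappa$, and we do not know whether this factor can be removed. We also do not know whether the inflation gives a lower bound for Clarke near-stationarity in every geometry. Finally, our bounds are far too large for practical use, and the best possible power of $d$ is unknown.

## References

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

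Goldstein, A. A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 1977.

Greenstein, D. and Hallak, N. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

Kornowski, G. and Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23, 2022. arXiv:2104.06763.

Liu, L., Wang, Y., and Zhang, L. High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. In *ICML*, 2024.

Liu, Z. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

Petridis, G. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32(6), 2012.

Rogers, C. A. A note on coverings. *Mathematika*, 4, 1957.

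Tian, L., Zhou, K., and So, A. M.-C. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. In *ICML*, 2022.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML*, 2020.

Zhang, Y., Liang, P., and Charikar, M. A hitting time analysis of stochastic gradient Langevin dynamics. In *COLT*, 2017.

## A. Properties of the Clipped Estimates

The following is the usual analysis of a truncated mean (Bubeck et al., 2013; Liu et al., 2024).

**Lemma A.1.** *The estimates (2) satisfy (7) with probability at least $1-q/2$.*

*Proof.* Fix $\mathbf z\ne\mathbf 0$. The query point has a density, so $F$ is almost surely differentiable there by Rademacher's theorem. Fubini's theorem and the fundamental theorem of calculus give
$$\mathbb E[X_i]=\mathbb E_{\mathbf w}[F(\mathbf x+\mathbf z+\mathbf w)-F(\mathbf x+\mathbf w)].$$
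Since $\|\mathbf w\|\le\lambda/2$, this differs from $f(\mathbf z)$ by at most $G\lambda=\theta/2$.

Let $D=\delta(G+\sigma)$, so that $\mathbb E|X_i|^{\mathfrak p}\le D^{\mathfrak p}$. Clipping changes the mean by at most $D^{\mathfrak p}\tau^{1-\mathfrak p}$. The clipped variable has second moment at most $D^{\mathfrak p}\tau^{2-\mathfrak p}$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat f(\mathbf z)-\mathbb E[X_i]|\le D^{\mathfrak p}\tau^{1-\mathfrak p}+\sqrt{\frac{2D^{\mathfrak p}\tau^{2-\mathfrak p}\ell}{R}}+\frac{4\tau\ell}{3R}\le4D\Big(\frac\ell R\Big)^{\frac{\mathfrak p-1}{\mathfrak p}}\le\frac\theta2 .$$
A union bound over $\Lambda$ completes the proof. ∎

## B. Omitted Proofs in Section 3

### B.1. Proof of Corollary 3.6

Apply Theorem 3.5 conditionally on the history before each call. Since $\sum_iq/(2i^2)<q$, its conclusion holds for all calls with probability at least $1-q$. There are then at most $1+32\Delta/(\delta\epsilon)$ calls, and the accepted point has the stated property.

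Call $i$ makes at most $\lceil\log_2(4i^2/q)\rceil TR$ queries. Here $T=\tilde{\mathcal O}(d^7M^8)$ and $R=\tilde{\mathcal O}\big(d\,(d(G+\sigma)/\epsilon)^{\frac{\mathfrak p}{\mathfrak p-1}}\big)$. Multiplying these bounds proves the claim. ∎

### B.2. Proof of Theorem 3.9

The dimension-free estimates rest on the following inequality.

**Lemma B.1.** *Let $\mathcal X=\bigcup_i[-\mathbf v_i,\mathbf v_i]$ for finitely many $\mathbf v_i\in\mathcal K$, and let $\eta\in(0,1]$. Suppose that every $\mathbf g$ with $|\mathbf g|_{\mathcal K}\le1$ satisfies $|\langle\mathbf g,\mathbf v_i\rangle|>\eta/2$ for at most $n_0$ indices. Then, for every compact non-empty $A$,*
$$\operatorname{vol}(A+\mathcal X)\le(1+4n_0/\eta)\operatorname{vol}(A+\eta\mathcal K).$$

*Proof.* The function $u=\max\{\eta-\operatorname{dist}(\cdot,A),0\}$ is $1$-Lipschitz. Let $E_i=\{|\langle\nabla u,\mathbf v_i\rangle|>\eta/2\}$. These sets lie in $A+\eta\mathcal K$, and each point belongs to at most $n_0$ of them.

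Take $\mathbf y\in(A+\mathcal X)\setminus(A+\eta\mathcal K)$. For some $i$, the $1$-Lipschitz function $s\mapsto u(\mathbf y+s\mathbf v_i)$ changes from $0$ to $\eta$ over a subinterval of $[-1,1]$ of length at most $1$. Its derivative therefore exceeds $\eta/2$ in absolute value on a set of measure at least $\eta/2$. For almost every such $\mathbf y$, this gives
$$\sum_i\int_{-1}^1\mathbf 1_{E_i}(\mathbf y+s\mathbf v_i)\,\mathrm ds\ge\frac\eta2 .$$
The integral of the left side over $\mathbb R^d$ is $2\sum_i\operatorname{vol}(E_i)\le2n_0\operatorname{vol}(A+\eta\mathcal K)$, which proves the lemma. ∎

Suppose that every element of $\mathcal B$ is within distance $t/2$ of a sum of $k$ elements of $\mathcal X$. Applying Lemma B.1 $k$ times with $\eta=t/(2k)$ replaces each copy of $\mathcal X$ by $\eta\mathcal K$. Hence
$$\mathsf M_{\mathcal B}(t)\le(1+4n_0/\eta)^k.\tag{12}$$

For lower bounds, let $\Pi$ be the projection onto the first $m$ coordinates. Taking $A=\{0\}^m\times[-r,r]^{d-m}$ and letting $r\to\infty$ gives
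$$\mathsf M_{\mathcal B}(t)\ge\operatorname{vol}_m(\Pi\mathcal B)/\operatorname{vol}_m(t\,\Pi\mathcal K).\tag{13}$$

**(a)** Remove the $k$ largest entries, in absolute value, of $\mathbf u\in\mathcal B$. The remaining entries have absolute value at most $k^{-1/b'}$, so their $\ell_{a'}$-norm is at most $k^{-(1/b'-1/a')}=k^{-1/\nu}$. Apply (12) with the standard basis, $k=\lceil(2/t)^\nu\rceil$ and $n_0=(2/\eta)^a$ to obtain the upper bound. Hölder's inequality gives $\Pi\mathcal B\supset m^{-1/\nu}\Pi\mathcal K\supset2t\,\Pi\mathcal K$, so (13) gives the lower bound.

**(b)** Let $k=\lceil4/t^2\rceil\le5/t^2$. We use Maurey's sampling argument. Write $\mathbf u\in\mathcal B$ as the mean of a random signed vector $\pm\mathbf v_i$. The average of $k$ independent copies has mean squared error at most $1/k$, so some outcome is within distance $t/2$ of $\mathbf u$.

Here $\eta\ge t^3/10$, so all pairwise inner products are at most $\eta^2/8$ in absolute value. If $l\ge1$ indices satisfy $|\langle\mathbf g,\mathbf v_i\rangle|>\eta/2$ for some $\|\mathbf g\|_2\le1$, then suitable signs give
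$$l^2\eta^2/4<\Big\|\sum\pm\mathbf v_i\Big\|_2^2\le l+l^2\eta^2/8 .$$
Thus (12) applies with $n_0=8/\eta^2$.

**(c)** Apply the truncation in (a) to singular values. Every element of $\mathcal B$ is then within distance $t/2$ of a sum of $k=\lceil4/t^2\rceil$ matrices $\mathbf u\mathbf v^\top$ with $\|\mathbf u\|_2,\|\mathbf v\|_2\le1$. These rank-one matrices have an $\eta$-net of size at most $(6/\eta)^{2n}$, where $\eta=t/(2k)$. Remark 2 gives $\mathsf M_{\mathcal B}(t)\le(6/\eta)^{2nk}$.

For the lower bound, project onto the first $l=\lfloor(2t)^{-2}\rfloor$ rows. There the nuclear norm is at most $\sqrt l$ times the Frobenius norm, so (13) gives $\mathsf M_{\mathcal B}(t)\ge2^{nl}$. ∎

### B.3. Proof of Corollary 3.10

The upper bound follows from Corollary 3.6 and Theorem 3.9(a) with $t=1/(33\kappa)$.

For the lower bound, let $m=\lfloor(\kappa/12000)^\nu\rfloor$. In dimension $m$, Theorem 3.9(a) gives $\mathsf M_{\mathcal B}(6000/\kappa)\ge2^m$. Theorem 3.7 then requires $\exp(\Omega(\kappa^\nu/\log\kappa))$ queries for large $\kappa$. Extend the hard functions to $\mathbb R^d$ by ignoring the other coordinates. This preserves Lipschitz constants and slopes, and the coordinate projection does not increase distances. The same bound therefore holds in every dimension $d\ge m$. ∎
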